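# Valid Distributions from Censored Reports: Minimax Subgroup Rates for Multi-Category CDF Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetrically censored randomized response (ACRR; Hu & Liu, 2026) collects a sensitive number $X$ together with one of $K$ labels $Y$. Its truthful-response probability does not depend on $K$. We determine how much of this advantage survives when the collector must publish a valid joint distribution. Our risk is the expected absolute error for $\mathbb P(X\le t,Y\in A)$, maximized over groups $A$ of labels and then averaged over $t$.

For a bounded privacy budget $\epsilon$ and $K\le N:=n(1-e^{-\epsilon})$, we obtain minimax rates over all distributions, sharp up to constants. Signed estimates attain $N^{-1/3}$. Valid distributions have rate $(K/N)^{1/3}$ when all labels share a threshold, even an adaptively chosen one. An adaptive protocol with one threshold per label keeps the ACRR guarantee and has the optimal rate $K^{1/6}N^{-1/3}+(K/N)^{1/2}$. When $X$ has density at most 2, the three rates also hold in the supremum norm, up to a logarithmic factor.

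## 1. Introduction

Survey results are usually published once and analyzed many times. An agency may release the joint distribution of debt and postal code, and each reader then adds up the postal codes that form a region of interest. The agency does not know these regions in advance. It therefore wants a release that contains no negative probabilities and is accurate for any region.

The ACRR mechanism of Hu & Liu (2026) appears well suited to this task. A respondent whose value lies below a public threshold discloses their label with probability $\gamma=1-e^{-\epsilon}$, and everyone else returns one common symbol. Hu & Liu estimate a monotone sub-CDF for each label and prove cube-root rates for fixed $K$. They emphasize that the noise amplification $1/\gamma$ is free of $K$.

We show that a dependence on $K$ returns through the requirement of monotonicity, and that better questions remove part of it. The table gives the order of $N=n\gamma$ that is necessary and sufficient for a small risk $\alpha$. The budget $\epsilon$ is bounded, and the risk is the per-query risk defined in (1).

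| Release | Thresholds | Required $N$ |
|---|---|---|
| Signed | Shared or category-specific | $\alpha^{-3}$ |
| Valid distribution | Shared, possibly adaptive | $K\alpha^{-3}$ |
| Valid distribution | Category-specific and adaptive | $\sqrt K\,\alpha^{-3}+K\alpha^{-2}$ |

The first row is an elementary benchmark. The lower bound in the second row and both bounds in the third are the main contributions. At $K=\sqrt N$, the three risks have orders $N^{-1/3}$, $N^{-1/6}$ and $N^{-1/4}$.

### 1.1. Related works

Utility-optimized local differential privacy (ULDP) is due to Murakami & Kawamoto (2019). Yoon et al. (2025) found its exact asymptotic squared risk on finite alphabets. Under symmetric local privacy, Liu et al. (2024) estimate a single CDF from randomized comparisons, and Liu et al. (2026) determine the minimax integrated squared error over general protocols. In the latter problem, projecting onto valid CDFs costs nothing. That argument fails for our risk, because the maximum over groups lies outside the expectation.

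ACRR reports are current status data with competing risks. For fixed $K$, Groeneboom et al. (2008) proved cube-root upper and lower bounds in that model. Maathuis & Wellner (2008) showed that maximum likelihood is inconsistent when the label is continuous. Banerjee et al. (2019) showed that averaging isotonic estimates can worsen the maximal risk. These last two results concern particular estimators, whereas our lower bounds cover all monotone ones.

The closest work in spirit is that of Abowd et al. (2021), from whom we take the per-query criterion. They study $d$ disjoint counts and their sum under central privacy. Under pure privacy, a nonnegative release that answers the sum optimally loses a factor $\log^2d$ in squared error on some count. Their hard instances have empty cells. Ours have densities bounded above and below, and the difficulty comes from censoring.

Our protocol combines systematic sampling (Madow, 1949) with noisy binary search (Karp & Kleinberg, 2007; Gretta & Price, 2024). Meister & Nietert (2021) also estimate a CDF by searching for its quantiles.

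### 1.2. Outline

Section 2 recalls the privacy model. Section 3 defines the risks and constructs the protocol. Section 4 states the minimax theorems, and Section 5 discusses their limits. The proofs are in Appendix A.

## 2. Preliminaries

Fix $\bar\epsilon<\infty$. Throughout,
$$0<\epsilon\le\bar\epsilon,\qquad \gamma=1-e^{-\epsilon},\qquad N=n\gamma\ge1 .$$
Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend at most on $\bar\epsilon$. We write $[K]=\{1,\dots,K\}$.

### 2.1. Censored Randomized Response

**Definition 1** (ACRR; Hu & Liu, 2026). *On input $(s,y)\in\{0,1\}\times[K]$, report $0$ if $s=1$. If $s=0$, report $y$ with probability $\gamma$ and $0$ otherwise.*

This mechanism is $\epsilon$-ULDP, with sensitive inputs $\{1\}\times[K]$ and protected output $0$. Hu & Liu apply it with $s=\mathbf 1\{x>t\}$ for a random public threshold $t$.

### 2.2. Deniable Mechanisms

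The informal goal of Hu & Liu is that every output pointing to a large value should be $\epsilon$-indistinguishable. One of our lower bounds covers the following formalization of that goal.

**Definition 2.** *Let $q_z(x,k)$ be the probability, or jointly measurable density, of output $z$ on input $(x,k)$. The output is **safe** if $q_z(\cdot,k)$ is nonincreasing for every $k$. It is **protected** if $\sup q_z\le e^\epsilon\inf q_z$. A mechanism is **deniable** if each output is safe or protected.*

In a deniable protocol each user reports once, through a deniable mechanism chosen from the earlier reports and the server's randomness.

## 3. Methodology

### 3.1. Problem Formulation

Users hold $n$ i.i.d. pairs $(X_i,Y_i)$ with law $P$ on $[0,1]\times[K]$. Put
$$F_k(t)=P(X\le t,Y=k),\qquad p_k=F_k(1).$$
An estimator is a collection $(\widehat F_k)_{k\le K}$ of real functions on $[0,1]$ computed from the transcript. It is *monotone* if every $\widehat F_k$ is nondecreasing. It is *proper* if the $\widehat F_k$ are the sub-CDFs of a probability law.

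Let $\xi_k=\widehat F_k-F_k$. A subscript $A\subseteq[K]$ denotes summation over $k\in A$. Our main risk is
$$R(P)=\int_0^1\max_{A\subseteq[K]}\mathbb E_P|\xi_A(t)|\,dt.\tag{1}$$
We also use
$$R_\infty(P)=\max_A\mathbb E_P\|\xi_A\|_\infty,\qquad R_\Sigma(P)=\mathbb E_P\sum_k\|\xi_k\|_1 .$$
Both dominate $R$. The loss in $R_\Sigma$ is the $L_1$ loss of Hu & Liu.

Let $\mathcal P$ contain all laws, and let $\mathcal P_2$ contain those under which $X$ has density at most 2. Let $\mathcal P_\circ\subset\mathcal P_2$ contain those for which $p_k=1/K$ and $F_k$ has a density in $[1/(4K),2/K]$ for every $k$.

### 3.2. Data Collection with Category-Specific Thresholds

**Definition 3.** *In a **category-specific design**, user $i$ is shown a public vector $(t_{i1},\dots,t_{iK})\in[0,1]^K$, chosen from the earlier reports and the server's randomness. The user applies ACRR to $(\mathbf 1\{X_i>t_{i,Y_i}\},Y_i)$ and returns the result $Z_i$. The design is **shared** if $t_{i1}=\dots=t_{iK}$ for every $i$.*

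Users look up their own entry, so the server need not know their labels.

**Proposition 1.** *For every threshold vector, the report is $\epsilon$-ULDP on the coarsened input, and the mechanism is deniable.*

*Proof.* The randomization of the coarsened input is exactly ACRR. Output $0$ has likelihood $1-\gamma\mathbf 1\{x\le t_y\}\in[e^{-\epsilon},1]$, so it is protected. Output $k$ has likelihood $\gamma\mathbf 1\{y=k,\ x\le t_k\}$, so it is safe. ∎

The useful feature of these designs is the identity
$$\mathbb P(Z_i=k\mid\text{past and current thresholds})=\gamma F_k(t_{ik}).\tag{2}$$
The right side involves only coordinate $k$. Hence $K$ searches can run on the same users at the same time.

### 3.3. Recovering a Valid Distribution

The protocol locates a few randomly shifted quantiles of each category and publishes them as weighted records. The random shifts make the rounding errors cancel across categories. The search errors may not cancel, and the next lemma bounds them with no logarithmic loss.

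**Lemma 2.** *Let $H:[0,1]\to[0,1]$ be unknown and nondecreasing, and put $x(u)=\inf\{t:H(t)\ge u\}$, with $\inf\emptyset=1$. Suppose that, given the past, a query at $t$ returns a Bernoulli variable with mean $H(t)$. Given $v\in(0,1]$, an integer $b\ge1$ and $u\in[0,v]$, there is a search that uses at most $b$ queries and whose output satisfies*
$$\int_0^v\mathbb E|\widehat x(u)-x(u)|\,du\le C\sqrt{v/b}.$$

---

**Algorithm 1.** Release by random quantiles

Set $M=\lceil\max\{K,(KN)^{1/3}\}\rceil$. If $M>N/4$, publish any fixed law. Otherwise:

1. **Estimate the label masses.** Give the first $n_0=\lceil n/2\rceil$ users the vector $(1,\dots,1)$. Let $\widehat p$ be a probability vector closest in $\ell_1$ to $\big(\#\{i\le n_0:Z_i=k\}/(\gamma n_0)\big)_k$.

2. **Draw quantile levels.** Put $m_k=\lceil M\widehat p_k\rceil$. For each $k$ with $m_k\geq 1$, set $\eta_k=\widehat p_k/m_k$, draw an independent $U_k\sim\mathrm{Unif}(0,1)$, and put
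$$u_{kj}=\eta_k(j-1+U_k),\qquad j=1,\dots,m_k .$$

3. **Search in parallel.** On the remaining users, coordinate $k$ runs $m_k$ searches in succession, using the bits $\mathbf 1\{Z_i=k\}$. Search $j$ is that of Lemma 2 with $v=\gamma\widehat p_k$, $u=\gamma u_{kj}$ and $b=b_k:=\lfloor n/(2m_k)\rfloor$. Call its output $\widehat x_{kj}$.

4. **Publish** each record $(\widehat x_{kj},k)$ with weight $\eta_k$.

---

The weights sum to one, so the release is proper.

## 4. Minimax properties

Define
$$r_0=N^{-1/3},\qquad r_1=1\wedge\Big(\frac KN\Big)^{1/3},\qquad r_2=1\wedge\max\Big\{\frac{K^{1/6}}{N^{1/3}},\ \Big(\frac KN\Big)^{1/2}\Big\}.$$

**Theorem 3.** *Let $0<\epsilon\le\bar\epsilon$, $N\ge1$ and $K\ge1$. The infimum of $\sup_{P\in\mathcal P}R(P)$ over designs and estimators has order*

- *(i) $r_0$ for unrestricted estimators, with either class of designs;*
- *(ii) $r_1$ for proper estimators with shared designs;*
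- *(iii) $r_2$ for proper estimators with category-specific designs.*

*With $R_\Sigma$ in place of $R$, the order for proper estimators is $r_1$ with either class of designs. The lower bounds for proper estimators hold for all monotone estimators, and already on $\mathcal P_\circ$.*

Independent uniform thresholds attain (i) and (ii), and Algorithm 1 attains (iii). Its search error is $O(\sqrt{M/N})$ and its rounding error is $O(\sqrt K/M)$. Balancing the two gives the exponent $1/6$.

The lower bound shows that this trade-off is forced. An accurate monotone release must put a constant amount of mass on heavily queried pairs of a category and a short interval. Such pairs are few, so the sub-CDFs must be coarse, and a random group detects the coarseness.

**Remark 1.** The lower bound in (ii) applies to the estimator of Hu & Liu and to its capped and block-averaged versions. It also applies to any jointly constrained or smoothed variant that stays monotone, and to the posterior mean under any prior. This is consistent with their theorems, which fix $K$ and $P$.

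**Theorem 4.** *Under the assumptions of Theorem 3, in each of the cases (i)–(iii), the minimax value of $\sup_{P\in\mathcal P_2}R_\infty(P)$ lies between $cr$ and $Cr\log(eN)$, where $r$ is the corresponding rate.*

The second term of $r_2$ cannot be removed by changing to another deniable mechanism.

**Theorem 5.** *Let $0<\epsilon\le\bar\epsilon$ and $N\ge 1$. Every deniable protocol with a monotone estimator satisfies*
$$\sup_{P\in\mathcal P_\circ}R(P)\ge c\,\big(1\wedge\sqrt{K/N}\big).$$
*Hence, for $K\ge\sqrt N$, Algorithm 1 is rate-optimal for $R$ among all deniable protocols with proper releases.*

**Remark 2.** The order of the maximum and the integral in (1) matters. If one group is held fixed while its error is integrated over $t$, the problem is easier. For $K\le N$, uniform shared thresholds admit a proper estimator with $\mathbb E\max_A\|\xi_A\|_1\le C(N^{-1/3}+\sqrt{K/N})$; see Appendix A.5.

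## 5. Conclusion and Future Work

For the per-query risk (1), ACRR reports answer subgroup queries at a rate free of $K$, but no valid distribution computed from them does so uniformly over laws. For $K\le\sqrt N$, the loss is a factor $K^{1/3}$ with shared thresholds and $K^{1/6}$ with category-specific thresholds.

The results have three limitations. Algorithm 1 is adaptive, whereas Hu & Liu recommend a diffuse threshold law fixed in advance, and we do not know the best nonadaptive category-specific rate. The hard densities are bounded but not uniformly smooth, so smoothness assumptions may change the exponents. Finally, the constants are not optimized, and we have not evaluated the protocol numerically.

## A. Proof of main results

### A.1. Proof of Lemma 2

**The search.** Start from $I_0=[0,1]$. For $\ell=1,\dots,L$, put
$$\Delta_\ell=v2^{-\ell},\qquad \delta_\ell=3^{\ell-L}/8,\qquad n_\ell=\big\lceil 14v/(\delta_\ell\Delta_\ell^2)\big\rceil .$$
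At stage $\ell$, divide $I_{\ell-1}$ into eight equal parts and query each of the seven interior grid points $n_\ell$ times. Mark a point *low* if its sample mean is below $u-\Delta_\ell$, and *high* if its sample mean is above $u+\Delta_\ell$.

The left end of $I_\ell$ is the last low point, or the old left end if there is none. The right end is the first high point to the right of the new left end, or the old right end if there is none. Output the left end of $I_L$.

**Failure probability.** Call a point $t$ *wrong* if it is low with $H(t)\ge u$, high with $H(t)<u$, or unmarked with $|H(t)-u|>2\Delta_\ell$.

If $H(t)\le2v$, being wrong requires a deviation of at least $\Delta_\ell$. By Chebyshev's inequality this has probability at most $2v/(n_\ell\Delta_\ell^2)$. If $H(t)>2v$, being wrong requires a sample mean at most $u+\Delta_\ell\le2v-\Delta_\ell$. Comparison with Bernoulli variables of mean $2v$ gives the same bound. So, given the past, stage $\ell$ has a wrong point with probability at most $\delta_\ell$.

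**Error.** Suppose stage $\ell$ has no wrong point. Then low points are at most $x(u)$ and high points are at least $x(u)$, so the distance from $x(u)$ to the interval does not change. The grid points strictly inside $I_\ell$ are unmarked, so they lie in the interval $G_\ell(u)=\{t:|H(t)-u|\le2\Delta_\ell\}$. Therefore
$$|I_\ell|\le|G_\ell(u)|+|I_{\ell-1}|/4.$$
If the stage has a wrong point, the length does not increase, and the distance grows by at most $|I_{\ell-1}|$.

Let $V_\ell=\int_0^v\mathbb E|I_\ell|\,du$. By Fubini's theorem, $\int|G_\ell(u)|\,du\le4\Delta_\ell$. Thus $V_0=v$ and $V_\ell\le4\Delta_\ell+\frac38V_{\ell-1}$, so $V_\ell\le16v2^{-\ell}$ by induction. The integrated error is at most
$$V_L+\sum_{\ell=1}^L\delta_\ell V_{\ell-1}\le16v2^{-L}+4v2^{-L}\sum_{i\ge0}(2/3)^i=28v2^{-L}.$$

**Budget.** We have $n_\ell\le113\cdot4^\ell3^{L-\ell}/v$, so the search uses at most $3164\cdot4^L/v$ queries. Take the largest $L\ge1$ for which this is at most $b$. If there is none, take $L=0$ and make no queries. In both cases $2^{-L}\le C/\sqrt{vb}$. ∎

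### A.2. Upper bounds in Theorem 3

**Cases (i) and (ii), and the risk $R_\Sigma$.** Use i.i.d. uniform shared thresholds $T_i$, and divide $[0,1]$ into $J$ equal bins. For $t$ in a bin $I$, put
$$\widetilde F_k(t)=\frac JN\,\#\{i:T_i\in I,\ Z_i=k\}.$$
Its mean $\overline F_k(t)$ is the average of $F_k$ over $I$. Monotonicity gives $\sum_k\|\overline F_k-F_k\|_1\le1/J$. Also $\operatorname{Var}\widetilde F_A(t)\le Jp_A/N$. Using $\sum_k\sqrt{p_k}\le\sqrt K$, the risks of $\widetilde F$ satisfy
$$R\le\frac1J+\sqrt{\frac JN},\qquad R_\Sigma\le\frac1J+\sqrt{\frac{JK}N}.$$
Taking $J=\lceil N^{1/3}\rceil$ proves the upper bound in (i).

For $K\le N$, take $J=\lceil(N/K)^{1/3}\rceil$. Replace $\widetilde F$ by a proper estimate whose distance to it, in the norm $\sum_k\|\cdot\|_1$, is within $1/N$ of the smallest possible. This projection at most doubles the loss and adds $1/N$. Hence $R\le R_\Sigma\le Cr_1$. For $K>N$, any fixed law suffices.

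**Case (iii).** If $M>N/4$, then $r_2\ge c$ and there is nothing to prove. Assume $M\le N/4$. Then $m_k\le M$ and $b_k\ge n/(4m_k)$. The same variance and projection argument gives
$$\mathbb E\|\widehat p-p\|_1\le2\sqrt{2K/N}.\tag{3}$$

Condition on $\widehat p$, and define $S_k(y)=\eta_k\,\#\{j:u_{kj}\le y\}$, with $S_k=0$ when $m_k=0$. These random functions are independent across $k$. For fixed $y$, the variable $S_k(y)$ has mean $\min\{\max(y,0),\widehat p_k\}$ and ranges over an interval of length at most $1/M$.

Let $x_{kj}=\inf\{t:F_k(t)\ge u_{kj}\}$, with $\inf\emptyset=1$. Let $F^\circ$ be the release that uses $x_{kj}$ in place of $\widehat x_{kj}$. For $t<1$, right-continuity gives $F_k^\circ(t)=S_k(F_k(t))$. So, for every $A$ and $t<1$,
$$\mathbb E\big[|F_A^\circ(t)-F_A(t)|\,\big|\,\widehat p\big]\le\|\widehat p-p\|_1+\frac{\sqrt K}{2M}.\tag{4}$$

By (2), each search in coordinate $k$ satisfies the assumptions of Lemma 2 with $H=\gamma F_k$. The level $u_{kj}$ is uniform on the $j$th of $m_k$ equal parts of $[0,\widehat p_k]$. Hence
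$$\mathbb E\big[\|\widehat F_k-F_k^\circ\|_1\,\big|\,\widehat p\big]\le\eta_k\sum_j\mathbb E\big[|\widehat x_{kj}-x_{kj}|\,\big|\,\widehat p\big]\le\frac C\gamma\sqrt{\frac{\gamma\widehat p_k}{b_k}}\le C\sqrt{\frac{\widehat p_km_k}N}.$$
Since $\sum_km_k\le M+K\le2M$, Cauchy–Schwarz bounds the sum over $k$ by $C\sqrt{M/N}$. This step needs no independence between searches. Combining it with (3) and (4),
$$R(P)\le C\big(\sqrt{M/N}+\sqrt K/M\big)\le Cr_2 .\qquad∎$$

### A.3. Where a monotone estimator must put its mass

**The hard family.** Let $J$ be an integer and $h=1/(2J)\le h_0$, where $h_0$ is a sufficiently small constant. For $j\le J$, define
$$s_j=\tfrac14+(j-1)h,\qquad \Gamma_j=(s_j,s_j+h),\qquad \psi_j(t)=\tfrac12\operatorname{dist}(t,\mathbb R\setminus\Gamma_j).$$
For $\theta\in\{-1,0,1\}^{K\times J}$, put
$$F_k(t)=\frac tK\exp\Big(\frac{\theta_{kj}\psi_j(t)}t\Big)\quad(t\in\Gamma_j),$$
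and $F_k(t)=t/K$ outside the cells $\Gamma_j$.

Write $a=\theta_{kj}$ and $g=\psi_j(t)/t\in[0,h]$. Almost everywhere on $\Gamma_j$,
$$KF_k'(t)=e^{ag}\big(1+a\psi_j'(t)-ag\big)=1+a\psi_j'(t)+O(h).\tag{5}$$
Since $|\psi_j'|=1/2$, these functions define a law $P_\theta\in\mathcal P_\circ$. The mass of each category in each cell does not depend on $\theta$.

Draw $\theta$ uniformly. Let $\overline R=\max_\theta R(P_\theta)$, which we may assume finite, and define $\overline R_\Sigma$ likewise.

**Heavy pairs.** In a threshold design, say that user $i$ *probes* $(k,j)$ if $t_{ik}\in\Gamma_j$. In a general deniable protocol, count every user as probing every pair.

Fix $(k,j)$, the other coordinates of $\theta$, and the transcript, including the server's randomness. Let $F_k^a$ denote $F_k$ when $\theta_{kj}=a$, and let $\lambda_i(a)$ be the corresponding likelihood of report $i$ given the past.

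**Lemma 6.** *There is a constant $C_0$ such that*
$$\lambda_i(0)^2\le\lambda_i(-1)\,\lambda_i(1)\exp\Big(\frac{C_0\gamma h^2}K\,\mathbf 1\{i\text{ probes }(k,j)\}\Big).$$

*Proof.* Let $q$ be the likelihood function of the observed output. Then $\lambda_i(a)=\beta+\int q(x,k)\,dF_k^a(x)$, where $\beta\ge0$ does not depend on $a$.

Suppose the output is safe. Put $\tau(y)=\sup\{x:q(x,k)>y\}$, with $\sup\emptyset=0$. Then
$$\lambda_i(a)=\beta+\int_0^\infty F_k^a(\tau(y))\,dy.$$
By construction $F_k^0=(F_k^{-1}F_k^{1})^{1/2}$, where the superscripts are values of $a$. Cauchy–Schwarz gives $\lambda_i(0)^2\le\lambda_i(-1)\lambda_i(1)$.

Suppose the output is protected. Rescale $q$ to take values in $[e^{-\epsilon},1]$, so that $|q-1|\le\gamma$ and $\lambda_i(0)\ge e^{-\bar\epsilon}$. Because cell masses are fixed,
$$d_\pm:=\lambda_i(\pm1)-\lambda_i(0)=\int_{\Gamma_j}\big(q(x,k)-1\big)\,d\big(F_k^{\pm1}-F_k^0\big)(x).$$
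By (5), $|d_\pm|\le C\gamma h/K$. In the sum $d_++d_-$ the terms $\pm\psi_j'$ cancel, so $|d_++d_-|\le C\gamma h^2/K$. Thus, for small $h_0$,
$$\frac{\lambda_i(-1)\lambda_i(1)}{\lambda_i(0)^2}=1+\frac{d_++d_-}{\lambda_i(0)}+\frac{d_+d_-}{\lambda_i(0)^2}\ge1-\frac{C\gamma h^2}K\ge e^{-C_0\gamma h^2/K}.$$
If user $i$ does not probe $(k,j)$, then $q(\cdot,k)$ is constant on $\Gamma_j$ and $d_\pm=0$. ∎

Put
$$c_1=\frac{\log1.08}{C_0},\qquad B=\frac{Nh^2}{c_1K}.$$
Call $(k,j)$ *heavy* if more than $n/B$ users probe it. If $B\le1$, no pair is heavy. In a threshold design, each user probes at most one cell per category, so each category has at most $B$ heavy cells.

Define the averaged increment
$$D_jf=\frac4h\int_{s_j}^{s_j+h/4}\big(f(t+h/4)-f(t)\big)\,dt,\qquad\text{so that}\quad|D_jf|\le\frac4h\int_{\Gamma_j}|f|.\tag{6}$$
For a monotone estimator, $W_{kj}:=D_j\widehat F_k\ge0$. Let $W^*$ be the sum of $W_{kj}$ over the heavy pairs.

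**Lemma 7.** *Every monotone estimator satisfies*
$$\mathbb EW^*\ge\frac1{300}-\frac{9\overline R}h,$$
*where the expectation includes the draw of $\theta$.*

*Proof.* Let $\phi(-1)=9$, $\phi(0)=-10$ and $\phi(1)=3$. We bound
$$\Phi=\mathbb E\sum_{k,j}\phi(\theta_{kj})W_{kj}$$
from both sides.

Given the transcript and the other coordinates of $\theta$, the posterior of $\theta_{kj}$ is $\pi_a\propto\prod_i\lambda_i(a)$. If $(k,j)$ is not heavy, Lemma 6 gives $\pi_0^2\le1.08\,\pi_{-1}\pi_1$. Then
$$9\pi_{-1}+3\pi_1\ge\sqrt{108\,\pi_{-1}\pi_1}\ge10\pi_0,$$
so the posterior mean of $\phi(\theta_{kj})$ is nonnegative. For a heavy pair it is at least $-10$. The transcript determines both $W_{kj}\ge0$ and whether the pair is heavy. Therefore
$$\Phi\ge-10\,\mathbb EW^*.\tag{7}$$

For the other side, $\psi_j'=1/2$ on the left half of $\Gamma_j$. So (5) gives
$$D_jF_k=\frac h{8K}\big(2+\theta_{kj}+O(h)\big).$$
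Since $\sum_a\phi(a)(2+a)=-2$ and $Jh=1/2$,
$$\mathbb E\sum_{k,j}\phi(\theta_{kj})D_jF_k=-\frac1{24}+O(h)\le-\frac1{30}.$$

Given $\theta$, the groups $A_{ja}=\{k:\theta_{kj}=a\}$ are deterministic, and
$$\sum_k\phi(\theta_{kj})D_j\xi_k=\sum_a\phi(a)D_j\xi_{A_{ja}}.$$
Apply (6), use $\sum_a|\phi(a)|=22$, and sum over the disjoint cells. The contribution of the errors to $\Phi$ is at most $88\overline R/h$. Hence $\Phi\le-1/30+88\overline R/h$, and (7) completes the proof. ∎

### A.4. Proof of Theorem 5 and the lower bounds in Theorem 3

For a target rate $r\in(0,1]$, choose $J$ so that $\kappa r/2\le h\le\kappa r$. Here $\kappa\le\min\{h_0,1/8\}$ is a sufficiently small constant.

**Theorem 5.** Take $r=1\wedge\sqrt{K/N}$. Then $B\le\kappa^2/c_1\le1$, so $W^*=0$. Lemma 7 gives $\overline R\ge h/2700$. For $K\ge\sqrt N$ we have $r=r_2$, so the optimality claim follows from Proposition 1 and Appendix A.2.

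**Case (ii).** In a shared design, all categories have the same heavy cells. There are at most $B$ of them, and $D_jF_{[K]}\le h/2$. By (6),
$$W^*=\sum_{j\text{ heavy}}D_j\widehat F_{[K]}\le\frac{Bh}2+\frac4h\|\xi_{[K]}\|_1 .$$
Lemma 7 then gives $13\overline R/h\ge1/300-Bh/2$. With $r=r_1$ we have $Bh\le\kappa^3/c_1$, so $\overline R\ge cr_1$.

**Case (iii).** Let $2h\le w\le1/4$. The window $[t,t+w]$ contains $\Gamma_j$ exactly when $t\in[s_j+h-w,\,s_j]$. This interval lies in $[0,3/4]$ and has length between $w/2$ and $w$. Let $\Omega_k$ be the union of these intervals over the heavy cells of category $k$, so that $|\Omega_k|\le Bw$.

By monotonicity, the sum of $W_{kj}$ over the cells inside a window is at most the increment of $\widehat F_k$ across that window. Integrating over $t\in\Omega_k$,
$$\frac w2\sum_{j:(k,j)\text{ heavy}}W_{kj}\le\int_{\Omega_k}\big(\widehat F_k(t+w)-\widehat F_k(t)\big)\,dt\le Bw\cdot\frac{2w}K+2\|\xi_k\|_1 .$$
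Sum over $k$ and apply Lemma 7:
$$\frac1{300}\le\frac{9\overline R}h+4Bw+\frac{4\overline R_\Sigma}w.\tag{8}$$

Next let $\sigma_k$ be independent random signs. Cauchy–Schwarz and Khintchine's inequality give
$$\sum_k|\xi_k(t)|\le\sqrt K\Big(\sum_k\xi_k(t)^2\Big)^{1/2}\le\sqrt{3K}\;\mathbb E_\sigma\Big|\sum_k\sigma_k\xi_k(t)\Big|.$$
For fixed signs, the last sum is $\xi_A(t)-\xi_{[K]\setminus A}(t)$ for a deterministic group $A$. Taking expectations and integrating over $t$ gives $\overline R_\Sigma\le4\sqrt K\,\overline R$.

Suppose $K\le\sqrt N$. Take $r=K^{1/6}N^{-1/3}=r_2$ and $w=2\sqrt K\,h$. Then
$$2h\le w\le2\kappa K^{2/3}N^{-1/3}\le\frac14,\qquad Bw=\frac{2Nh^3}{c_1\sqrt K}\le\frac{2\kappa^3}{c_1}.$$
For small $\kappa$, (8) gives $17\overline R/h\ge1/600$, so $\overline R\ge cr_2$. For $K>\sqrt N$, the bound follows from Theorem 5.

**The risk $R_\Sigma$.** Take $r=r_1$ and $w=2h$ in (8), so that $Bw\le2\kappa^3/c_1$. Since $\overline R\le\overline R_\Sigma$, we obtain $11\overline R_\Sigma/h\ge1/600$.

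**Case (i).** Restrict to laws with $Y\equiv1$, and use the hard family for one category with $r=r_0$. Only the first threshold matters, and $R\ge\mathbb E\|\xi_1\|_1$. Replace $\widehat F_1$ by an $L_1$-nearest member of this finite family. The new estimator is proper and has at most twice the loss. The proof of case (ii) with $K=1$ then gives the bound $cr_0$. ∎

### A.5. Proof of Theorem 4 and Remark 2

The lower bounds follow from Appendix A.4, since $R_\infty\ge R$ and all the hard laws lie in $\mathcal P_2$.

For the upper bounds we use a standard consequence of Bernstein's inequality. Consider $Q$ sums, each made of independent centered terms bounded by $\beta$, and each with variance at most $\nu$. Their expected largest absolute value is at most
$$C\big(\sqrt{\nu\log2Q}+\beta\log2Q\big).\tag{9}$$

**Cases (i) and (ii).** Use $\widetilde F$ and the values of $J$ from Appendix A.2. In (ii) we may assume $K\le N$. On $\mathcal P_2$,
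$$\sup_t\sum_k|\overline F_k(t)-F_k(t)|\le2/J.$$
On each bin and for each $\sigma\in\{-1,0,1\}^K$, the sum $\sum_k\sigma_k(\widetilde F_k-\overline F_k)$ has the form required in (9), with $\nu=J/N$ and $\beta=2J/N$.

For a fixed group, $Q=J$ gives (i). Taking all sign vectors, so that $Q=J2^K$, gives
$$\mathbb E\sup_t\sum_k|\widetilde F_k(t)-F_k(t)|\le Cr_1\log(eN).$$
Projecting onto proper estimates in this norm gives (ii).

**Case (iii).** Let $L=1+\lceil\log_2N\rceil$. We may assume $ML^2\le N/4$, since otherwise $Lr_2\ge c$.

In Algorithm 1, replace each search by $L$ bisection steps. Each step queries the midpoint with $\lfloor b_k/L\rfloor\ge n/(4m_kL)$ users and estimates $F_k$ there by the observed frequency divided by $\gamma$. Keep the left half if this estimate is at least $u_{kj}$, and the right half otherwise. Return the right end of the final interval, whose length is at most $1/N$.

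Condition on $\widehat p$. There are at most $2ML\le N$ steps in all. By Bernstein's inequality and a union bound, with probability at least $1-1/N$, every estimate in every coordinate $k$ has error at most
$$\Delta_k=C\big(L\sqrt{p_km_k/N}+L^2m_k/N\big).$$
These tolerances satisfy $\sum_k\Delta_k\le CL\sqrt{M/N}$.

On this event, fix $t<1$. If $\widehat x_{kj}\le t$, the test at the final right end shows that $u_{kj}\le F_k(t)+\Delta_k$. If $\widehat x_{kj}>t$, the final left end exceeds $t-1/N$. That end was either tested or equals $0$, and in both cases $u_{kj}>F_k(t-1/N)-\Delta_k$, where $F_k=0$ on negative arguments. Hence
$$S_k\big(F_k(t-1/N)-\Delta_k\big)\le\widehat F_k(t)\le S_k\big(F_k(t)+\Delta_k\big).$$

Sum over $k\in A$. Both bounding sums are nondecreasing in $t$, and their means given $\widehat p$ are within
$$\|\widehat p-p\|_1+\sum_k\Delta_k+2/N$$
of $F_A(t)$. Each has at most $K$ independent terms, with ranges of length at most $1/M$. By Hoeffding's inequality, their expected largest deviation from their means, over a uniform grid of $\lceil N\rceil+1$ points, is at most $C\sqrt{KL}/M$. Monotonicity and the 2-Lipschitz property of $F_A$ extend the bound to all $t<1$ at a further cost of $2/N$.

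At $t=1$ the error is at most $\|\widehat p-p\|_1$, and outside the good event the loss is at most 1. With (3),
$$R_\infty(P)\le C\big(L\sqrt{M/N}+\sqrt{KL}/M\big)\le Cr_2\log(eN).$$

**Remark 2.** The quantity $\max_A\|\widetilde F_A-\overline F_A\|_1$ is a maximum over a group and one sign per bin. It is therefore a maximum of $2^{K+J}$ centered sums with $\nu=1/N$ and $\beta=2/N$. For $K\le N$ and $J=\lceil N^{1/3}\rceil$, (9) bounds its expectation by $C\sqrt{(K+J)/N}$. Adding the bias $1/J$ and projecting onto proper estimates in the norm $\max_A\|\cdot\|_1$ proves the claim. ∎
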